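# Characterizing Independence by the Graphoid Axioms

Claude

*Autonomous unpublished manuscript*

The theory of Bayesian networks rests on four qualitative axioms of irrelevance, none of which mentions multiplication. This article shows that they nevertheless force the product rule, with just two exceptions. Consider any rule that judges irrelevance from the joint distribution of finite-valued variables, without regard to the names of their values. Suppose that it obeys the graphoid axioms, and that any two compatible local distributions can be joined in a way that it accepts. Then the rule is probabilistic independence, the relational independence of data base theory, or the rule that accepts everything. No continuity, measurability, or uniqueness is assumed. It follows that Bayesian networks admit exactly two nontrivial interpretations of this kind, and that *D*-separation is complete for both. Finally, the characterization is extended to continuous variables and to rules based on correlations.

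## 1. INTRODUCTION

A Bayesian network is assembled from judgments of two kinds. The qualitative ones say that once the parents $\pi(\alpha_i)$ of a variable $\alpha_i$ are known, its other predecessors are irrelevant to it. The numerical ones give the conditional distribution of each variable given its parents. The two are combined by the formula

$$P(a_1,\ldots,a_n)=\prod_{i=1}^n P(a_i\mid\pi(a_i)). \tag{1}$$

This formula presupposes that "irrelevant" means "conditionally independent." An expert might mean something else: that the additional information would change her beliefs only slightly, or would not reverse the order of her hypotheses, or would not exclude any of them.

The graphoid axioms [5,17,20] appear to make this choice immaterial. Geiger, Verma, and Pearl [8] proved that their graphical criterion, *D*-separation, is sound for every dependency model that satisfies the axioms. They then established completeness for three particular meanings of irrelevance: probabilistic, relational, and correlational. Their work raises two questions. (1) What other meanings do the axioms allow? (2) Could a network, under some other meaning, combine its local distributions by a formula different from Eq. (1)?

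One might expect many other meanings, because the axioms are weak as inference rules. Pearl and Paz conjectured that they yield all implications among probabilistic independencies (see [16]). In fact, no finite set of such rules does [22], and the implication problem is undecidable [12,13].

We show that the axioms are very strong when they are imposed on all distributions at once. We add only the requirement that a judgment of irrelevance never contradict the local distributions that it joins. Exactly three rules then remain: probabilistic independence, relational independence, and the trivial rule. Among rules that consult only covariances, the nontrivial ones are correlational independence and the linear form of relational independence. In these settings, the examples of [8] are therefore the complete list.

Section 2 defines notions of irrelevance and states the axioms. Section 3 translates the axioms into operations on matrices. Section 4 contains the main result, Theorem 8, and shows that each axiom is needed. Section 5 applies it to Bayesian networks and answers the second question. Section 6 treats continuous variables and correlations, and compares the results with earlier characterizations.

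## 2. NOTIONS OF IRRELEVANCE

Until Section 6, every variable takes finitely many values. We write $XY$ for the pair $(X,Y)$. A set of variables is regarded as a single variable, and $\emptyset$ as a constant.

**Definition.** A *notion of irrelevance* is a rule $I$ that accepts or rejects each triple $(X,Z,Y)$ of jointly distributed variables. The verdict depends only on the joint distribution of the triple. It does not change when the values of a variable are renamed, or when values of probability zero are added or removed. We write $I(X,Z,Y)$ when the triple is accepted, and read this as "$Y$ is irrelevant to $X$ given $Z$."

Thus, a notion is an arbitrary class of distributions that is closed under renaming. It need not be given by a formula.

**Definition.** The *probabilistic* notion $I_P$ accepts $(X,Z,Y)$ iff, for all values $x,y,z$,

$$P(x,y,z)\,P(z)=P(x,z)\,P(y,z). \tag{2}$$

The *relational* notion $I_R$ accepts $(X,Z,Y)$ iff, for all $x,y,z$,

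$$P(x,z)>0\ \text{ and }\ P(y,z)>0\ \Rightarrow\ P(x,y,z)>0. \tag{3}$$

The *trivial* notion $I_T$ accepts every triple.

Condition (3) says that the tuples of positive probability satisfy an embedded multivalued dependency [7]. Clearly $I_P\subsetneq I_R\subsetneq I_T$.

**Definition.** A *graphoid notion* is one that satisfies the following for all jointly distributed $X,Y,Z,W$:

$$\textit{Symmetry}\qquad I(X,Z,Y)\Rightarrow I(Y,Z,X) \tag{4a}$$

$$\textit{Decomposition}\qquad I(X,Z,YW)\Rightarrow I(X,Z,Y) \tag{4b}$$

$$\textit{Weak union}\qquad I(X,Z,YW)\Rightarrow I(X,ZW,Y) \tag{4c}$$

$$\textit{Contraction}\qquad I(X,Z,Y)\text{ and }I(X,ZY,W)\Rightarrow I(X,Z,YW). \tag{4d}$$

We follow the terminology of [8]; these are also called the semi-graphoid axioms. For a distribution $P$ over a finite set of variables $U$, let $M_I(P)$ be the dependency model consisting of the accepted triples of disjoint subsets of $U$. Then $I$ is a graphoid notion iff every $M_I(P)$ is a graphoid. Disjointness is no restriction, because distinct members of $U$ may be functionally related or even equal, as in networks with deterministic nodes. Our proofs make essential use of such variables.

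**Definition.** A notion $I$ satisfies *existence* if any distribution of $(X,Z)$ and any distribution of $(Z,Y)$ that agree on $Z$ are the marginals of at least one joint distribution for which $I(X,Z,Y)$ holds.

An expert may therefore assess $X$ given $Z$, assess $Y$ given $Z$, and declare the two irrelevant to each other, without risk of contradiction. The axiom does not specify the joint distribution or require it to be unique. It is familiar from model theory [2], and stronger forms of it underlie the conditional products of Dawid and Studený [6] and the independent pullbacks of Simpson [19] (see also [21]).

The notions $I_P$, $I_R$, and $I_T$ are graphoid notions [5,8,20]. All three satisfy existence, since all accept the distribution $P(x,z)P(y,z)/P(z)$. Several authors have started from some other operation of conditioning or multiplication and asked whether it produces a graphoid [9,24]. Here, no such operation is given.

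## 3. REDUCTION TO TABLES

In this section and in Lemmas 3 through 7, $I$ is a graphoid notion that satisfies existence. We begin with two observations:

$$I(X,Z,Y)\text{ holds if, on each event }Z=z,\text{ either }X\text{ or }Y\text{ is constant;} \tag{5}$$

$$I(X,Z,Y)\Rightarrow I(X',Z,Y')\text{ if }X'\text{ is a function of }XZ\text{ and }Y'\text{ of }YZ. \tag{6}$$

In the situation of (5), the marginals of $XZ$ and $ZY$ have only one joint extension, so existence requires it to be accepted. For (6), note that $I(X,ZY,Y')$ holds by (5). Contraction and decomposition then give $I(X,Z,Y')$, and by symmetry the same argument replaces $X$ with $X'$.

**Definition.** A *table* is a finite matrix of nonnegative real numbers. The sum of the entries of a table or vector $A$ is denoted $|A|$. The *slice* of $(X,Z,Y)$ at $z$ is the table $P(x,y,z)$, with rows indexed by $x$ and columns by $y$. Slices are not normalized.

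**Definition.** If $0<|A|\le1$, the *standard triple* of $A$ is the following triple $(X,Z,Y)$. The variable $Z$ takes values in $\{0,1\}$, the slice at $1$ is $A$, and on the event $Z=0$ both $X$ and $Y$ take a new value $*$. The class $\mathcal C$ consists of the tables whose standard triples are accepted, together with the zero tables.

Membership in $\mathcal C$ is unaffected by permuting rows or columns, or by adding or removing zero rows or columns. The next lemma shows that a notion must examine each value of $Z$ separately.

**Lemma 1.** $I(X,Z,Y)$ holds iff every slice of $(X,Z,Y)$ belongs to $\mathcal C$.

*Proof.* Fix a value $z$ of positive probability, and let $E$ be the indicator of $Z=z$. Let $X'$ and $Y'$ equal $X$ and $Y$ when $Z=z$, and equal $*$ otherwise. Then $(X',E,Y')$ is the standard triple of the slice at $z$. We claim that

$$I(X',E,Y')\iff I(X',Z,Y')\iff I(X,Z,Y'). \tag{7}$$

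Note that $EZ$ is a renaming of $Z$, and that (5) supplies the three statements

$$I(X',EY',Z),\qquad I(X',E,Z),\qquad I(Y',ZX',X).$$

If $I(X',E,Y')$ holds, contraction with the first statement gives $I(X',E,Y'Z)$, and weak union gives $I(X',Z,Y')$.

Now suppose that $I(X',Z,Y')$ holds. Contraction with the second statement gives $I(X',E,ZY')$, and decomposition gives $I(X',E,Y')$. Symmetry and contraction with the third give $I(Y',Z,X'X)$, and hence $I(X,Z,Y')$. Finally, $I(X,Z,Y')$ implies $I(X',Z,Y')$ by (6). This proves (7).

If $I(X,Z,Y)$ holds, then (6) and (7) place every slice in $\mathcal C$. Conversely, suppose that the slices at all the values $z_1,\ldots,z_k$ of $Z$ are in $\mathcal C$. Let $Y_i$ equal $Y$ when $Z=z_i$ and $*$ otherwise, and let $Z_i=ZY_1\cdots Y_{i-1}$. The event $Z=z_i$ corresponds to a single value of $Z_i$, and the slice of $(X,Z_i,Y)$ at this value is the original slice at $z_i$. Applying (7) to this triple gives $I(X,Z_i,Y_i)$. Repeated contraction gives $I(X,Z,Y_1\cdots Y_k)$, and (6) gives $I(X,Z,Y)$. ■

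**Lemma 2.** The class $\mathcal C$ has the following properties.

- **(R1)** The transpose of a member is a member.
- **(R2)** *Merging* two columns of a member, that is, replacing them by their sum, gives a member.
- **(R3)** *Deleting* a column of a member gives a member.
- **(R4)** If $A,B\in\mathcal C$ and the columns of $B$ add up to a column $a$ of $A$, then *substituting* the columns of $B$ for $a$ gives a member.
- **(R5)** For nonnegative vectors $r,c$ with $|r|=|c|\le1$, some member has row sums $r$ and column sums $c$.

In particular, every table $A$ with $|A|\le 1$ and a single row or column is a member.

*Proof.* We apply the axioms to standard triples and use Lemma 1. Property (R1) follows from symmetry, (R2) from (6), and (R5) from existence. The last assertion follows from (R5), since such a table is determined by its row and column sums.

Let $(X,Z,Y)$ be the standard triple of $A\in\mathcal C$. For (R3), let $W$ indicate whether $Y$ indexes the column to be deleted. Since $YW$ is a renaming of $Y$, weak union gives $I(X,ZW,Y)$. The remaining table is a slice of this triple.

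For (R4), let $W$ be constant except on the event that $Y$ indexes the column $a$. On that event, let the joint probabilities of $X$ and $W$ be the entries of $B$. Every slice of $(X,ZY,W)$ is $B$ or has at most one nonzero column, so $I(X,ZY,W)$ holds. Contraction gives $I(X,Z,YW)$, whose slice at $1$ is the required table. ■

## 4. CLASSIFICATION OF GRAPHOID NOTIONS

Property (R5) supplies members of $\mathcal C$ but gives no control over their entries. The first step is to make the unknown entries cancel, by using one table twice.

**Lemma 3.** If $v$ is a nonnegative column vector with $|v|\le 1/2$, then $[\,v\ \ v\,]\in\mathcal C$.

*Proof.* By (R5), $\mathcal C$ contains a $2\times2$ table whose row and column sums all equal $|v|$. Any such table has the form

$$A=\begin{pmatrix}a&b\\ b&a\end{pmatrix}.$$

Again by (R5), $\mathcal C$ contains a two-row table $B$ with row sums $(a,b)$ and column sums $v$. Exchanging its rows gives a member $B'$ with row sums $(b,a)$. Substitute $B$ and $B'$ for the two columns of $A$, and merge each column of $B$ with the corresponding column of $B'$. The result is $B+B'$, both of whose rows equal $v^{\mathsf T}$. Now transpose. ■

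For example, if $v=(.4,.1)$, a notion might supply the following tables $A$ and $B$, neither of which satisfies the product rule. It must then accept $B+B'$, which does:

$$A=\begin{pmatrix}.3&.2\\ .2&.3\end{pmatrix},\qquad B=\begin{pmatrix}.25&.05\\ .15&.05\end{pmatrix},\qquad B+B'=\begin{pmatrix}.4&.1\\ .4&.1\end{pmatrix}.$$

**Lemma 4.** Let $k$ be a positive integer.

(a) If $v\ge 0$ and $k|v|\le1$, the table consisting of $k$ copies of the column $v$ belongs to $\mathcal C$.

(b) If $k|A|\le1$, then $A\in\mathcal C$ iff $kA\in\mathcal C$.

*Proof.* We first show that (a) implies (b) for each $k$. If $kA\in\mathcal C$, substitute $k$ copies of $a$ for each column $ka$, and delete the extra copies. This gives $A$. If $A\in\mathcal C$ has row sums $r$, start from $k$ copies of the column $r$, substitute $A$ for each, and merge corresponding columns. This gives $kA$.

Lemma 3 is (a) for $k=2$, so (b) holds for $k=2$ and hence for every power of $2$. For general $k$, choose $2^j\ge k$. Starting from the single column $v$, repeated halving by Lemma 3 and (R4) produces $2^j$ copies of $v/2^j$. Delete all but $k$ of them and multiply by $2^j$. This proves (a). ■

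We can now remove the bound on $|A|$. From here on, an arbitrary table belongs to $\mathcal C$ if some positive rational multiple of it belongs to $\mathcal C$ in the original sense. Any two positive rational multiples of a table are integer multiples of a third. Hence, by Lemma 4(b), all such multiples with sum at most $1$ receive the same verdict. Thus, Lemma 1 remains valid, and (R1) through (R5) and Lemma 4(a) hold without bounds on the sums. We also obtain a further property:

- **(R6)** If $A\in\mathcal C$, and $S,T$ are nonnegative *rational* matrices of suitable sizes, then $SAT\in\mathcal C$.

To see this, write $T=T'/d$, where $T'$ is an integer matrix and $d$ is a positive integer. Choose a positive integer $N$ that is at least as large as every row sum of $T'$. In the member $(N/d)A$, replace each column $(N/d)a$ by $N$ copies of $a/d$. Merging and deleting copies gives $AT$. Multiplication by $S$ follows by transposition.

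It remains to pass from rational to real coefficients without a continuity assumption. The following definition serves this purpose.

**Definition.** A nonnegative vector $u$ is *attainable* if it is a column of a member of $\mathcal C$ whose row sums are all equal. Such a member is a *witness* for $u$.

Up to scale, an attainable vector is a belief that can be reached from a uniform prior by observing something that $I$ calls irrelevant. Under $I_P$, only constant vectors are attainable.

**Lemma 5.** Attainable vectors have the following properties.

(a) Every constant nonnegative vector is attainable. If $u$ is attainable, so is every vector, of any length, all of whose entries occur in $u$.

(b) A table whose columns are attainable belongs to $\mathcal C$, and the sum of its columns is attainable.

(c) If $A\in\mathcal C$ and the sum of its columns is attainable, then each column is attainable.

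(d) Let $g$ be a rational vector. If $\mu g$ is attainable for some real $\mu>0$, then $\lambda g$ is attainable for every real $\lambda\ge0$.

(e) If $g$ and $u$ are attainable vectors of the same length and $g$ is rational, then their entrywise product is attainable.

*Proof.* Let $\mathbf 1$ denote a column of ones.

(a) A constant column is its own witness. By (R6), the rows of a witness may be selected, repeated, and reordered.

(b) Let the columns have witnesses $A_1,\ldots,A_k$, with row sums $t_1\mathbf 1,\ldots,t_k\mathbf 1$. The single row $(t_1,\ldots,t_k)$ is a member. Hence, so is $[\,t_1\mathbf 1\ \cdots\ t_k\mathbf 1\,]$, by (R6). Substitution gives the member $[\,A_1\ \cdots\ A_k\,]$, whose row sums are equal. Deleting columns proves the first assertion, and merging columns proves the second.

(c) Substitute $A$ into a witness for the sum of its columns.

(d) Choose a positive integer $N$ with $N\mu\ge\lambda$. The single row $(\lambda,\,N\mu-\lambda)$ is a member. Multiplying it on the left by the rational column $g$ gives the member $[\,\lambda g\ \ (N\mu-\lambda)g\,]$. Its columns add up to $N\mu g$, which is attainable by (b). Apply (c).

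(e) Let $A$ be a witness for $u$, with row sums $t\mathbf 1$. By (R6), $\operatorname{diag}(g)A\in\mathcal C$. Its columns add up to $tg$, which is attainable by (d). Apply (c). ■

The next two lemmas show that a notion that tolerates one violation of the product rule must accept every positive table.

**Lemma 6.** If $\mathcal C$ contains a table of rank at least $2$, then some nonconstant vector of length $2$ is attainable.

*Proof.* Deleting rows and columns gives a nonsingular $2\times2$ member $[\,a\ \ a'\,]$. Let $c=a+a'$, with entries $c_1,c_2$. Then $\det[\,a\ c\,]\ne0$. Choose a positive integer $k$ such that

$$k\,\bigl|\det[\,a\ c\,]\bigr|>c_1c_2 .$$

Let $l=\lceil k|a|/|c|\rceil$ and $\delta=l|c|-k|a|$, so that $0\le\delta<|c|$. By (R5), there is a member $[\,b\ \ b'\,]$ with $b+b'=c$ and $|b|=\delta$.

Start from $k+1+l$ copies of the column $c$. Substitute $[\,a\ \ a'\,]$ for each of the first $k$ copies and $[\,b\ \ b'\,]$ for the next. Deleting and merging columns gives

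$$[\,ka+b\ \ \ lc\,]\in\mathcal C .$$

These two columns have the same sum, by the choice of $\delta$. They are different: since $0\le b\le c$ entrywise, we have $|\det[\,b\ c\,]|\le c_1c_2$, and therefore $\det[\,ka+b\ \ c\,]\neq0$. The transpose thus has equal row sums and different rows, so it is a witness for a nonconstant vector. ■

**Lemma 7.** If some nonconstant vector of length $2$ is attainable, then every vector with positive entries is attainable.

*Proof.* We use the parts of Lemma 5. By (a), we may write the given vector as $(t+d,\,t)$ with $d>0$. Choose a positive integer $k$ with $kd\ge t$. Adding the constant vector $(kd-t)\mathbf 1$ shows that $d\,(k+1,\,k)$ is attainable. By (d), so is $(1,\,k/(k+1))$. By (e), so is $(1,\eta)$ for every $\eta=(k/(k+1))^n$ with $n\ge1$.

Let $v$ be a positive vector of length $m$, and choose such an $\eta$ with $\eta|v|\le\min_i v_i$. Let $g_i$ have $1$ in position $i$ and $\eta$ in the other $m-1$ positions. These rational vectors are attainable by (a). Moreover,

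$$v=\sum_{i=1}^m\lambda_i g_i,\qquad\text{where}\quad \lambda_i=\frac1{1-\eta}\left(v_i-\frac{\eta|v|}{1+(m-1)\eta}\right)\ge0 .$$

Hence, $v$ is attainable by (d) and (b). ■

The amplification of a small bias by taking powers resembles Maurer's repetition protocol for secret key agreement [15]. Note that no limit is taken: each positive vector is obtained exactly, in finitely many steps.

**Theorem 8 (classification).** The graphoid notions that satisfy existence are exactly $I_P$, $I_R$, and $I_T$.

*Proof.* We noted in Section 2 that these three qualify. Let $I$ be any such notion. By Lemma 1, it suffices to determine $\mathcal C$. Call a table *rectangular* if all of its entries are positive once its zero rows and columns are removed. Equation (2) says that every slice has rank at most $1$, and Eq. (3) says that every slice is rectangular.

*Case 1.* Every member has rank at most $1$. A table of rank $1$ with row sums $r$ and column sums $c$ must equal $rc^{\mathsf T}/|r|$. By (R5), all tables of rank $1$ are therefore members. Thus, $I=I_P$.

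In the remaining cases, some member has rank at least $2$. By Lemmas 6 and 7, every positive vector is attainable. By Lemma 5(b), every rectangular table is a member.

*Case 2.* Every member is rectangular. Then $I=I_R$.

*Case 3.* Some member $A$ is not rectangular. After its zero rows are removed, it has a column containing both a zero and a positive entry $\mu$. The sum of the columns of $A$ is a positive vector, so this column is attainable by Lemma 5(c). By Lemma 5(a), $\mu e$ is attainable for every standard basis vector $e$ of any length. By parts (d) and (b), every nonnegative vector is attainable, and every table is a member. Thus, $I=I_T$. ■

**Corollary 9.** A graphoid notion that satisfies existence accepts every probabilistic independency. If it rejects even one triple with a strictly positive joint distribution, it is $I_P$.

For example, it suffices to know that two fair coins that agree two times in three are relevant to each other. The five axioms then determine the verdict on every distribution. This does not conflict with [12,13,22], which concern effective derivations among independence statements. Our argument introduces new variables and uses the arithmetic of the real numbers, and it provides no such calculus.

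The theorem also excludes tolerance rules. Let $\Delta$ be a measure of dependence that is invariant in the sense of Section 2, vanishes on $I_P$, and is continuous for each choice of domains. For $\varepsilon>0$, the rule $\Delta\le\varepsilon$ satisfies existence and strictly contains $I_P$. If it is a graphoid notion, it accepts all positive distributions and hence, by continuity, all distributions.

The next corollary identifies the usual numerical measure of relevance, again from hypotheses that do not mention products.

**Corollary 10.** Let $h(X)$ be a real function of the distribution of $X$ that is zero on constants and is unaffected by renaming values or adding values of probability zero. Suppose that

$$K(X,Z,Y)=h(XZ)+h(YZ)-h(XYZ)-h(Z)$$

is always nonnegative, and that the notion $K=0$ satisfies existence. Then $h$ is a nonnegative multiple of Shannon's entropy $H$.

*Proof.* The function $K$ is symmetric, and $K(X,Z,YW)=K(X,Z,Y)+K(X,ZY,W)$. Hence, $K=0$ is a graphoid notion, and it contains $I_P$ by Corollary 9. Thus, $h(XY)\le h(X)+h(Y)$, with equality for independent variables.

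Aczél, Forte, and Ng [1] proved that an invariant function with these two properties has the form $aH+bH_0$, where $a,b\ge0$ and $H_0$ is the logarithm of the number of values of positive probability. Let $Z$ be a fair bit. Let $X$ be a fair bit on $Z=0$ and constant on $Z=1$, and let $Y$ be the reverse. This triple is in $I_P$, so $0=K=b\log(9/8)$. Hence, $b=0$. ■

We end this section by showing that none of the five axioms can be omitted. Any class of tables closed under permuting rows and columns defines a notion: accept a triple iff every nonzero slice, stripped of zero rows and columns, is in the class. Properties (R1) through (R5) of the class imply, respectively, (4a) through (4d) and existence. The *graph* of a table joins a row to a column when their entry is positive. Each class below satisfies four of the five properties and defines a notion different from $I_P$, $I_R$, and $I_T$.

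| Axiom omitted | Class of tables |
|---|---|
| Symmetry | Positive tables whose columns all rank the rows in the same way, ties included |
| Decomposition | Tables whose graph is a forest |
| Weak union | Tables whose graph is connected |
| Contraction | Positive tables with $A_{ij}A_{kl}\le2A_{il}A_{kj}$ for all $i,j,k,l$ |
| Existence | Tables with one row or one column |

For the first class, a sum of columns with a common ranking has that ranking. For the second and third, substitution replaces a star in the graph by a forest or by a connected graph on the same rows. For the fourth, the ratio of two entries of a merged column lies between the corresponding ratios in the original columns. Property (R5) is supplied by the northwest corner rule for the second class, and by tables of rank $1$ for the first, third, and fourth. The remaining checks are immediate.

## 5. INTERPRETATIONS OF BAYESIAN NETWORKS

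We now show that the hypotheses of Theorem 8 are precisely what the use of Bayesian networks demands. We first recall some terms from [8].

Let $D$ be a dag whose nodes are ordered so that parents precede children. Its *recursive basis* has one triple $(\alpha,\pi(\alpha),W(\alpha))$ for each node $\alpha$, where $W(\alpha)$ consists of the predecessors of $\alpha$ that are not its parents. In an *enhanced basis*, some nodes are declared deterministic, and for these $W(\alpha)$ consists of all nodes other than $\alpha$ and its parents.

A node is *determined* by $Z$ if it is in $Z$, or if it is deterministic and all its parents are determined by $Z$. The set $Z$ *D-separates* $X$ from $Y$ if every trail between them contains either a head-to-head node that is not in $Z$ and has no descendant in $Z$, or a node that is not head-to-head and is determined by $Z$. Without deterministic nodes, this is *d*-separation.

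We use two known facts.

- *Soundness:* A graphoid that contains an enhanced basis contains all the *D*-separation statements of its dag ([8, Theorem 7], extending [23]).
- *Completeness:* Every other statement fails in some finite distribution that satisfies the basis, and also in some finite relation that satisfies it [8, Theorem 10 and Corollary 12].

**Definition.** A *network* is an ordered dag with a finite domain and a conditional distribution $\theta(a\mid\pi(a))$ at each node. A distribution $P$ *realizes* the network under $I$ if $M_I(P)$ contains the recursive basis, and $P(a\mid\pi(a))=\theta(a\mid\pi(a))$ whenever the left side is defined.

**Definition.** A notion $I$ *supports Bayesian networks* if

1. every network has a realization under $I$, and
2. whenever $M_I(P)$ contains the recursive basis of a dag, it contains all the *d*-separation statements of that dag.

The first condition lets the expert choose the local numbers freely. The second lets her read irrelevance from the graph.

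**Theorem 11.** A notion of irrelevance supports Bayesian networks iff it is $I_P$, $I_R$, or $I_T$.

*Proof.* Under each of these notions, Eq. (1) is a realization, and condition 2 follows from soundness.

Conversely, suppose that $I$ supports Bayesian networks. Condition 1 for the dag $Z\to X$ shows that $I(X,Z,\emptyset)$ always holds, since here the local distributions determine the joint one. Condition 1 for the dag $Y\leftarrow Z\to X$, in the order $Z,Y,X$, is existence. Condition 2 for the same ordered dag gives symmetry.

Next, consider the dag with links $Z\to X$, $Z\to Y$, $Z\to W$, and $Y\to W$. In the order $Z,Y,W,X$, its only basis statement with a nonempty third entry is $(X,Z,YW)$. Both $Z$ and $ZW$ *d*-separate $X$ from $Y$, so condition 2 gives decomposition and weak union.

In the order $Z,X,Y,W$, the basis statements with a nonempty third entry are $(Y,Z,X)$ and $(W,ZY,X)$. Since $Z$ *d*-separates $X$ from $YW$, condition 2 and symmetry give contraction. Theorem 8 now applies. ■

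**Corollary 12 (completeness and uniqueness).** Let $I\ne I_T$ support Bayesian networks.

(a) A triple belongs to every model $M_I(P)$ that contains a given enhanced basis iff it is a *D*-separation statement of the corresponding dag.

(b) If every network has only one realization under $I$, then $I=I_P$, and the realization is given by Eq. (1).

*Proof.* By Theorem 11, $I$ is $I_P$ or $I_R$, and the facts quoted above give (a). Under $I_R$, a network of two unlinked fair bits is realized by every positive distribution with uniform marginals. Hence, uniqueness forces $I=I_P$, and the chain rule gives Eq. (1). ■

## 6. CONTINUOUS VARIABLES AND CORRELATIONS

We first allow variables with values in arbitrary standard Borel spaces. A renaming is now a Borel map that is injective on a set of probability one. The definitions of a notion, of a graphoid notion, and of existence are otherwise unchanged.

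**Definition.** A notion has *finite character* if $I(X,Z,(Y_1,Y_2,\ldots))$ holds whenever $I(X,Z,Y_1\cdots Y_n)$ holds for every $n$.

Conditional independence has finite character, by martingale convergence.

**Theorem 13.** Let $I$ be a graphoid notion on standard Borel variables that satisfies existence.

(a) $I$ accepts every conditionally independent triple.

(b) If $I$ rejects some finite-valued triple that satisfies Eq. (3), then $I$ is conditional independence.

(c) If $I$ has finite character, then it is conditional independence or it accepts every triple.

*Proof.* Property (6) still holds. Its proof used (5) only when the third variable is a function of the second, and in that case the joint extension is still unique. The restriction of $I$ to finite-valued variables satisfies the hypotheses of Theorem 8.

We first show that every independent pair is accepted. By existence, $I(X,\emptyset,Y)$ holds for some $X$ and $Y$ that are each uniform on $[0,1]$. Lyapunov's theorem [18, Theorem 5.5] implies that, given finitely many atomless finite measures, some measurable set has exactly half the total mass of each.

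Suppose that bits $B_1,\ldots,B_{n-1}$ have been defined. Apply this fact to the measures $P(X\in\cdot\,,\ B_1\cdots B_{n-1}=b)$, one for each string $b$. It gives a fair bit $B_n$ that is a function of $X$ and is independent of the previous bits. Do this for odd $n$, and use $Y$ in place of $X$ for even $n$. The odd and even bits form two independent uniform variables, which are accepted by (6). Every independent pair is distributed as a pair of functions of these, so it is accepted too.

Now let $(X,Z,Y)$ be any triple. There is a Borel function $f$ such that $(f(Z,N),Z)$ is distributed as $(X,Z)$ when $N$ is uniform and independent of $Z$ [11, Chapters 3 and 6]. Using the resulting conditional distribution of $N$ given $XZ$, adjoin $N$ to the triple so that

- $X=f(Z,N)$ almost surely,
- $N$ is independent of $Z$, and
- $N$ is conditionally independent of $Y$ given $XZ$.

For any graphoid notion $J$ that satisfies (6), weak union and (6) give

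$$J(N,\emptyset,ZY)\ \Rightarrow\ J(X,Z,Y). \tag{8}$$

The converse of (8) holds if $J$ accepts all conditional independencies. Indeed, $J(Y,Z,X)$ and $J(Y,ZX,N)$ give $J(N,Z,Y)$, and contraction with $J(N,\emptyset,Z)$ gives $J(N,\emptyset,ZY)$.

(a) If the triple is conditionally independent, the converse of (8) for conditional independence shows that $N$ is independent of $ZY$. Hence, $I(N,\emptyset,ZY)$ holds, and (8) gives $I(X,Z,Y)$.

(b) By Theorem 8, the restriction of $I$ is $I_P$. Applying (6) to indicators of events shows that every pair accepted with an empty condition is independent. If $I(X,Z,Y)$ holds, then (a) and the converse of (8) give $I(N,\emptyset,ZY)$. Thus, $N$ is independent of $ZY$, and the triple is conditionally independent by (8).

(c) By (b), we may assume that the restriction of $I$ contains $I_R$. Let $X$ be a fair bit, and let $Y_1,Y_2,\ldots$ be copies of $X$, flipped independently with probability $1/3$. Each $XY_1\cdots Y_n$ has a positive distribution, so finite character gives $I(X,\emptyset,(Y_1,Y_2,\ldots))$. The sequence determines $X$ almost surely. Hence, $I(X,\emptyset,X)$ holds by (6), and the restriction of $I$ must be $I_T$.

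Every standard Borel variable $V$ is a renaming of a sequence of bits. Applying finite character to each side gives $I(V,\emptyset,V)$. For an arbitrary triple, take $V=XYZ$ and use (6) and weak union. ■

We turn to rules that consult only second moments.

**Definition.** A *second-order notion* is a rule on triples of random vectors with finite variances. Its verdict depends only on the joint covariance matrix, and it depends on each vector only through the linear span of its centered coordinates.

Equivalently, it is a rule on triples of finite-dimensional subspaces of an inner product space that is invariant under isometries. Here, $XY$ is the sum $X+Y$, and $\emptyset$ is the zero subspace. Existence refers to covariance matrices in place of distributions.

For a triple $(X,Z,Y)$, let $X^\circ$ and $Y^\circ$ be the projections of $X$ and $Y$ on the orthogonal complement of $Z$. The *correlational* notion $I_C$ accepts the triple iff $X^\circ\perp Y^\circ$, that is, iff all partial covariances vanish. The *linear relational* notion $I_L$ accepts it iff $X^\circ\cap Y^\circ=0$. The latter is relational independence for the support of a normal distribution with the given covariance.

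**Theorem 14.** The second-order graphoid notions that satisfy existence are exactly $I_C$, $I_L$, and the trivial notion.

*Proof.* The notion $I_C$ is conditional independence for normal vectors, so it satisfies the axioms. The notion $I_L$ contains $I_C$, and it expresses the vanishing of

$$\dim XZ+\dim YZ-\dim XYZ-\dim Z\ \ge 0 .$$

It is therefore a graphoid notion, by the identity used in Corollary 10.

Let $I$ be any notion that satisfies the hypotheses. Property (6) holds, with "subspace of" in place of "function of," by the same proof.

By existence, $I(X,\emptyset,Y)$ holds for some $X$ of dimension $m$ and $Y$ of dimension $m+n$. Such a $Y$ contains an $n$-dimensional subspace orthogonal to $X$. By (6) and invariance, every orthogonal pair is accepted. If $I_C(X,Z,Y)$ holds, then $X^\circ\perp ZY$, and weak union and (6) give $I(X,Z,Y)$. Thus, $I_C\subseteq I$.

Next, we have

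$$I(X,Z,Y)\iff I(X^\circ,\emptyset,Y^\circ). \tag{9}$$

Indeed, the left side is equivalent to $I(X^\circ,Z,Y^\circ)$ by (6). The triples $(X^\circ,\emptyset,Z)$ and $(X^\circ,Y^\circ,Z)$ belong to $I_C$. Hence, the graphoid axioms make both sides of (9) equivalent to $I(X^\circ,\emptyset,ZY^\circ)$.

Let $S$ be the set of $\rho\in[0,1]$ for which $I(x,\emptyset,y)$ holds when $x,y$ are unit vectors with inner product $\rho$. If $S=\{0\}$, then (6) and (9) give $I=I_C$. Otherwise, take such a pair with $\rho\in S$ and $\rho>0$.

If $w$ is a unit vector orthogonal to $x$ and $y$, then $I(x,y,w)$ holds, and contraction gives $I(x,\emptyset,yw)$. By (6), $[0,\rho]\subseteq S$.

If $\rho<1$, choose instead a unit vector $w\perp y$ whose correlation with $x-\rho y$ is $\rho$. Then $I(x,y,w)$ holds by (9), and contraction again gives $I(x,\emptyset,yw)$. The correlation $\rho'$ of $x$ with its projection on $yw$ is therefore in $S$, and

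$$1-\rho'^2=(1-\rho^2)^2 .$$

Iterating shows that $S$ is $[0,1)$ or $[0,1]$.

For an arbitrary triple, choose bases $x_1,\ldots,x_m$ of $X^\circ$ and $y_1,\ldots,y_n$ of $Y^\circ$. By symmetry and contraction, $I(X^\circ,\emptyset,Y^\circ)$ follows from the statements

$$I(x_i,\ x_1\cdots x_{i-1}y_1\cdots y_{j-1},\ y_j),\qquad i\le m,\ j\le n.$$

If $S=[0,1]$, these all hold by (9), so $I$ is trivial. Suppose that $S=[0,1)$. If $X^\circ\cap Y^\circ=0$, the $m+n$ vectors are linearly independent. All the partial correlations then have absolute value less than $1$, so the statements hold. If $X^\circ\cap Y^\circ\ne0$, accepting the triple would put $1$ in $S$, by (6) and (9). Thus, $I=I_L$. ■

The closest earlier results known to us come from model theory. In a stable theory, nonforking is the only relation that satisfies a list of axioms including analogues of (4a) through (4d) and existence [10]. Ben Yaacov [3] identified nonforking in atomless probability algebras with conditional independence; see also [4]. That characterization concerns subsets of a saturated structure. It also assumes local character and a bound on the number of independent extensions. The axioms studied in [2] omit the bound but retain local character. Theorem 13(c) needs neither assumption. Theorem 8 uses no infinite objects, and its relational alternative does not arise in the model-theoretic setting.

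The product rule has also been derived in the theory of qualitative probability [14]. There, the axioms require that independent pairs of equally probable events have equally probable conjunctions. Theorem 8 does not assume this uniqueness. It shows that the graphoid axioms and existence either imply it or leave irrelevance dependent on nothing more than which configurations are possible.

## REFERENCES

[1] J. Aczél, B. Forte, and C. T. Ng, Why the Shannon and Hartley entropies are "natural." *Adv. Appl. Probab.* **6** (1974) 131–146.

[2] H. Adler, A geometric introduction to forking and thorn-forking. *J. Math. Logic* **9** (2009) 1–20.

[3] I. Ben Yaacov, Schrödinger's cat. *Israel J. Math.* **153** (2006) 157–191.

[4] A. Berenstein and C. W. Henson, Model theory of probability spaces. arXiv:2302.01519 (2023).

[5] A. P. Dawid, Conditional independence in statistical theory. *J. R. Stat. Soc. B* **41** (1979) 1–31.

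[6] A. P. Dawid and M. Studený, Conditional products: An alternative approach to conditional independence. *Proceedings of the 7th International Workshop on Artificial Intelligence and Statistics*, PMLR **R2** (1999) 27–35.

[7] R. Fagin, Multivalued dependencies and a new normal form for relational databases. *ACM Trans. Database Syst.* **2** (1977) 262–278.

[8] D. Geiger, T. Verma, and J. Pearl, Identifying independence in Bayesian networks. *Networks* **20** (1990) 507–534.

[9] M. Hannula, Conditional independence on semiring relations. arXiv:2310.01910 (2023).

[10] V. Harnik and L. Harrington, Fundamentals of forking. *Ann. Pure Appl. Logic* **26** (1984) 245–286.

[11] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, New York (2002).

[12] L. Kühne and G. Yashfe, On entropic and almost multilinear representability of matroids. arXiv:2206.03465 (2022).

[13] C. T. Li, Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inform. Theory* **69** (2023) 3493–3510.

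[14] R. D. Luce and L. Narens, Qualitative independence in probability theory. *Theory and Decision* **9** (1978) 225–239.

[15] U. M. Maurer, Secret key agreement by public discussion from common information. *IEEE Trans. Inform. Theory* **39** (1993) 733–742.

[16] J. Pearl, *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*, Morgan Kaufmann, San Mateo, CA (1988).

[17] J. Pearl and A. Paz, Graphoids: A graph-based logic for reasoning about relevance relations. *Advances in Artificial Intelligence-II*, North-Holland, Amsterdam (1987) 357–363.

[18] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, New York (1991).

[19] A. Simpson, Category-theoretic structure for independence and conditional independence. *Electron. Notes Theor. Comput. Sci.* **336** (2018) 281–297.

[20] W. Spohn, Stochastic independence, causal independence, and shieldability. *J. Phil. Logic* **9** (1980) 73–99.

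[21] D. Stein, Random variables, conditional independence and categories of abstract sample spaces. arXiv:2503.02477 (2025).

[22] M. Studený, Conditional independence relations have no finite complete characterization. *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, Vol. B, Kluwer, Dordrecht (1992) 377–396.

[23] T. Verma and J. Pearl, Causal networks: Semantics and expressiveness. *Proceedings of the 4th Workshop on Uncertainty in AI* (1988) 352–359.

[24] N. Wilson, Generating graphoids from generalised conditional probability. *Proceedings of the 10th Conference on Uncertainty in AI* (1994); arXiv:1302.6852.
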